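# Limits of refined complexity bounds when the iterates depend on the tolerance, including how many digits guarantee that steepest descent is $o(\epsilon^{-2})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gratton, Sim and Toint showed that, on a fixed smooth function, many $\mathcal O(\epsilon^{-\beta})$ complexity bounds can be replaced by $o(\epsilon^{-\beta})$. We show that this gain can be lost entirely when the function is fixed but the run depends on $\epsilon$. For the trust-region method TR$\epsilon$, which they state to be $o(\epsilon^{-3/2})$, we construct one smooth function of two variables that requires a multiple of $\epsilon^{-3/2}$ iterations for every small $\epsilon$. Among functions on $\mathbb R^n$ that are bounded below and have Lipschitz gradient and Hessian, the refined bound for this method always holds if and only if $n=1$, or if and only if $n\le 3$ when level sets are bounded. For steepest descent with stepsize $1/L$ and arbitrary errors of size $2^{-b(\epsilon)}$ in the iterates, we prove that $o(\epsilon^{-2})$ is guaranteed if and only if $\liminf_{\epsilon\to0}\epsilon^2b(\epsilon)>0$. Logarithmically many digits suffice for the standard bound.

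## 1 Introduction

Worst-case bounds for nonconvex optimization are usually proved sharp by building a new function for each tolerance $\epsilon$. This is so for the univariate examples of [5, 13], the high-dimensional ones of [3] and the recent fixed-dimensional ones of [9, 16]. The fixed functions of [4, 8] miss the worst-case exponent by an arbitrarily small amount. Gratton, Sim and Toint [8] explained why some loss is to be expected. The function values along a descent sequence converge, and this turns $\mathcal O(\epsilon^{-\beta})$ into $o(\epsilon^{-\beta})$. They applied this observation to a long list of algorithms, and asked whether the vanishing factor in their bound can be quantified.

The argument needs more than a fixed function: all tolerances must share one sequence of iterates. This fails if the algorithm uses $\epsilon$ to compute its steps. It also fails if the working precision is chosen according to $\epsilon$. We show that, in both cases, a single function can attain the standard bound.

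- The method TR$\epsilon$ of [6] regularizes the Hessian by $\sqrt\epsilon$. The bound $o(\epsilon^{-3/2})$ stated for it in [8, Section 3.1.2] is false. On one smooth bivariate function, the method needs a multiple of $\epsilon^{-3/2}$ iterations for all small $\epsilon$ and all starting points in a disc. The stated bound is true in dimension one. With bounded level sets, it is true up to dimension three and fails, along a sequence of tolerances, from dimension four on.
- For steepest descent with stepsize $1/L$, guaranteeing $o(\epsilon^{-2})$ against arbitrary errors requires of the order of $\epsilon^{-2}$ correct digits, and that many are enough. The errors need not be adversarial. For each $a\in(1,2)$, rounding the iterates down to $\lceil\epsilon^{-a}\rceil$ binary places restores the order $\epsilon^{-2}$ on a fixed bivariate function.

All our examples contain a separate slow path for each scale of tolerance. The runs start together, and the function uses the small differences between them to send each one down its own path. The same decrease in the objective can thus be spent again at every scale.

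Section 2 gives a version of the refined bound for families of runs. Sections 3 and 4 treat TR$\epsilon$ and steepest descent, and Section 5 considers bounded level sets.

**Notation.** For $p\in\{1,2\}$, $\mathcal F_p$ is the class of functions $f:\mathbb R^n\to\mathbb R$ that are bounded below, by $f_{\rm low}$, and whose derivatives of orders $1,\dots,p$ are globally Lipschitz, with positive constants $L_1,\dots,L_p$. The iterates of the run with tolerance $\epsilon\in(0,1]$ are written $x_k$, their dependence on $\epsilon$ being understood. We set $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and
$$k(\epsilon)=\min\{k\ge0 \mid \|g_k\|\le\epsilon\},$$
where the norm is Euclidean. Constants named $\kappa$ are positive and independent of $\epsilon$, as are those implied by $\mathcal O(\cdot)$. Lebesgue measure is denoted by meas, and points of the plane by $x=(u,v)$.

## 2 A simple result about families of sequences

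We first identify what replaces the vanishing factor of [8, Th. 2.1] when each tolerance has its own run. Given an upper bound $f_{\rm up}$ on the initial values, define
$$\mathcal V_\tau={\rm closure}\,\{f(x)\mid f(x)\le f_{\rm up},\ \|\nabla f(x)\|\le\tau\},\qquad \mathcal V=\bigcap_{\tau>0}\mathcal V_\tau .$$
Such sets of near-critical values were studied by Yomdin [15]. For each run, let $\mathcal S=\{k\le k(\epsilon)-2\mid x_{k+1}\ne x_k\}$.

**Theorem 2.1.** *Let $f\in\mathcal F_1$ and $\beta>0$. Suppose that, for each $\epsilon\in(0,1]$, the values $f_k$ with $k\le k(\epsilon)$ are non-increasing, $f_0\le f_{\rm up}$, and*
$$f_k-f_{k+1}\ge\kappa_d\,\epsilon^\beta\quad(k\in\mathcal S),\qquad k(\epsilon)\le\kappa_a|\mathcal S|+\kappa_b|\log\epsilon|+\kappa_c. \tag{2.1}$$
*Suppose also that*
$$|\{k\in\mathcal S\mid \|g_k\|\ge\tau\}|=o(\epsilon^{-\beta})\quad\text{for each fixed }\tau>0. \tag{2.2}$$
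*Then*
$$\limsup_{\epsilon\to0}\ \epsilon^\beta k(\epsilon)\le\frac{\kappa_a}{\kappa_d}\,{\rm meas}(\mathcal V). \tag{2.3}$$
*In particular, $k(\epsilon)=o(\epsilon^{-\beta})$ if $f\in\mathcal F_p$ has bounded level sets and $n\le p+1$.*

**Proof.** The intervals $(f_k-\kappa_d\epsilon^\beta,f_k]$, $k\in\mathcal S$, are disjoint. Those with $\|g_k\|<\tau$ lie within distance $\kappa_d\epsilon^\beta$ of the compact set $\mathcal V_\tau$, and the measure of this neighbourhood tends to ${\rm meas}(\mathcal V_\tau)$. With (2.2), this gives $\limsup\epsilon^\beta|\mathcal S|\le{\rm meas}(\mathcal V_\tau)/\kappa_d$. Using (2.1) and letting $\tau\to0$ yields (2.3).

If level sets are bounded, compactness shows that every element of $\mathcal V$ is a critical value. By the Morse–Sard theorem in the form due to Bates [2], the critical values of a function on $\mathbb R^n$ with Lipschitz $p$-th derivative have measure zero when $n\le p+1$. $\square$

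Under these assumptions, a counterexample to the refined bound must therefore have ${\rm meas}(\mathcal V)>0$. In Sections 3 and 4 these values are approached at infinity. In Section 5 they are true critical values.

## 3 Application to a method regularized by the tolerance

### 3.1 The method

We use [6, Algorithm 1] with gradient tolerance $\epsilon$ and curvature tolerance $\lambda=\sqrt\epsilon$, the choice for which it is $\mathcal O(\epsilon^{-3/2})$. Its parameters are $\eta,\gamma_1\in(0,1)$, $\gamma_2\ge1$ and $0<\Delta_0\le\Delta_{\max}$.

Let $T_k(s)=f_k+g_k^Ts+\frac12s^TH_ks$. The step $s_k$ is a global minimizer of
$$T_k(s)+\tfrac12\lambda\|s\|^2\quad\text{subject to}\quad\|s\|\le\Delta_k, \tag{3.1}$$
and the predicted decrease is $d_k=T_k(0)-T_k(s_k)$. If $f_k-f(x_k+s_k)\ge\eta d_k$, the iteration is successful: $x_{k+1}=x_k+s_k$ and $\Delta_k\le\Delta_{k+1}\le\min(\gamma_2\Delta_k,\Delta_{\max})$. Otherwise $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_1\|s_k\|$. The method does not stop before iteration $k(\epsilon)$. The starting point is the same for all $\epsilon$.

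We need some standard estimates for $f\in\mathcal F_2$ (compare [6, Section 2.2]). There is a multiplier $\nu_k\ge0$, zero if $\|s_k\|<\Delta_k$, such that $H_k+(\lambda+\nu_k)I$ is positive semidefinite and maps $s_k$ to $-g_k$. Hence
$$d_k=\tfrac12|g_k^Ts_k|+\tfrac12(\lambda+\nu_k)\|s_k\|^2\quad\text{and}\quad|s_k^TH_ks_k|\le2d_k. \tag{3.2}$$
Summing the decreases gives
$$\sum_{k<k(\epsilon)}\|x_{k+1}-x_k\|^2\le\frac{2(f_0-f_{\rm low})}{\eta\lambda}. \tag{3.3}$$
A rejected step satisfies $\frac16L_2\|s_k\|^3>(1-\eta)d_k$, so that $\|s_k\|>3(1-\eta)\lambda/L_2$. Thus $\Delta_k\ge\kappa_\Delta\lambda$ for all $k$. If $k\in\mathcal S$ and $\|s_k\|<\Delta_k$, then $\lambda^2<\|g_{k+1}\|\le\lambda\|s_k\|+\frac12L_2\|s_k\|^2$. It follows that
$$\|s_k\|\ge\kappa_s\lambda\quad\text{and}\quad f_k-f_{k+1}\ge\kappa_d\lambda^3\qquad(k\in\mathcal S). \tag{3.4}$$
Each success multiplies the radius by at most $\gamma_2$ and each failure by at most $\gamma_1$, so the lower bound on $\Delta_k$ gives the second part of (2.1). Finally, the Cauchy decrease $d_k\ge\frac12\|g_k\|\min(\Delta_k,\|g_k\|/(L_1+1))$ shows that the set in (2.2) has $\mathcal O(1/\lambda)$ elements. Theorem 2.1 therefore applies with $\beta=3/2$.

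### 3.2 One function that is slow for every small tolerance

**Theorem 3.1.** *For any choice of the parameters of TR$\epsilon$, there are a $C^\infty$ function $f:\mathbb R^2\to\mathbb R$, bounded together with each of its derivatives, a disc $D$ and constants $\kappa,\epsilon_0>0$ such that*
$$k(\epsilon)\ge\kappa\,\epsilon^{-3/2}\qquad\text{for all }x_0\in D\text{ and all }\epsilon\in(0,\epsilon_0].$$

The function consists of horizontal terraces with decreasing slopes, crossed by a line of small quadratic patches. The method jumps from patch to patch while their curvature is large compared with $\lambda$. It is then confined to terraces whose slope is of order $\epsilon$.

**Proof.** Replacing $f$ by $t^3f(\cdot/t)$ multiplies iterates, radii and $\lambda$ by $t$, and gradients and $\epsilon$ by $t^2$. We may thus assume that $\Delta_0=2$.

*The function.* Fix an integer $m\ge\Delta_{\max}+2$ and $C^\infty$ functions of one variable as follows.

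- $\xi$ is non-decreasing, zero on $(-\infty,-\frac34]$ and one on $[-\frac14,\infty)$.
- $\Psi$ is non-increasing, $\Psi(t)=-t$ for $|t|\le1$, and $\Psi'$ has compact support.
- $G(t)=2m-t$ on $[-1,m]$, $-1\le G'\le0$, and $G'$ has compact support.
- $\zeta$ has values in $[0,1]$, is one on $[-\frac12,\frac12]$ and is zero outside $(-1,1)$.

The function $w(t)=t+G(t)-2m$ vanishes on $[-1,m]$ and satisfies $|w(t)|\le|t|$. For $r\in(0,\frac18]$ set
$$B(u,v)=\zeta(u/r)\,\zeta(v/r^2)\,\big(\tfrac12(u^2+v^2)-v\big).$$
Then $|B|\le2r^2$ and $|\partial_uB|\le(2\max|\zeta'|+1)r$. We fix $r$ so small that $|\partial_uB|\le\frac12$ and that $\rho=r^2/2$ is at most $(1-\eta)/4$.

Let $K$ bound the norms of the gradient and Hessian of $B(u,v)-u$, and let $q\ge1$ be an integer with $2^q\ge34K/\rho$. For integers $i,j\ge0$ define
$$\mu_i=2^{-i-2q},\qquad\sigma_i=4^q\mu_i^2=2^{-i}\mu_i,\qquad z_j=(j,j),$$
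$$\pi_i(v)=\xi(v-im)-\xi(v-(i+1)m),\qquad F_i(u)=\mu_iG(u-im)+\Psi\big(\sigma_iw(u-im)\big),$$
and
$$f(x)=\sum_{i\ge0}\pi_i(v)F_i(u)+\sum_{j\ge0}\mu_{\lfloor j/m\rfloor}B(x-z_j). \tag{3.5}$$
The terms have bounded overlap and uniformly bounded derivatives of each order, so $f$ has the stated regularity. The $\pi_i$ are non-negative and sum to one for $v\ge-\frac14$. Moreover, $\pi_i=1$ on the interval $P_i=[im-\frac14,(i+1)m-\frac34]$, whose length exceeds $\Delta_{\max}$.

Let $R_j=z_j+[-r,r]\times[-r^2,r^2]$ and $i=\lfloor j/m\rfloor$. On this box,
$$f(x)=f(z_j)+\mu_i\big(B(x-z_j)-(u-j)\big),\qquad f(z_j)=\mu_i(2m-j+im). \tag{3.6}$$
Hence $f(z_{j+1})=f(z_j)-\mu_i$, including when $j+1$ is a multiple of $m$. Since $|f-f(z_j)|\le\mu_i/4$ on $R_j$, every value of $f$ on $R_j$ exceeds every value on a later box. On the disc $D_j\subset R_j$ of centre $z_j$ and radius $\rho$,
$$f(x)=f(z_{j+1})+\tfrac12\mu_i\|x-z_{j+1}\|^2. \tag{3.7}$$
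We take $D=D_0$. Let $J$ be the first index with $\mu_J<2\lambda/\rho$. For small $\epsilon$,
$$J\ge2,\qquad J=\mathcal O(|\log\epsilon|),\qquad\lambda/\rho\le\mu_J<2\lambda/\rho. \tag{3.8}$$

*The first $Jm$ iterations.* We show by induction that $x_k\in D_k$ and $\Delta_k\ge2$ for $k\le Jm$. Suppose this holds for some $k<Jm$, and write $\mu=\mu_{\lfloor k/m\rfloor}\ge2\lambda/\rho$. By (3.7), $\|g_k\|\ge\mu>\epsilon$, and the unconstrained minimizer in (3.1) satisfies
$$x_k+s_k-z_{k+1}=\frac{\lambda}{\lambda+\mu}(x_k-z_{k+1}). \tag{3.9}$$
As $\|x_k-z_{k+1}\|\le\sqrt2+\rho<2$, this step lies in the trust region and $x_k+s_k\in D_{k+1}$. Furthermore,
$$d_k\ge\tfrac12\mu\big((\sqrt2-\rho)^2-\rho^2\big)\ge\tfrac12\mu,\qquad f(x_k+s_k)\le f(z_{k+1})+2\rho\mu\le T_k(s_k)+2\rho\mu .$$
The achieved decrease is thus at least $(1-4\rho)d_k\ge\eta d_k$, and the iteration is successful.

*Confinement.* We next claim that
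$$\min P_{J-1}\le v_k\le\max P_{J+q}\qquad\text{for }Jm\le k\le k(\epsilon). \tag{3.10}$$
If $v_k$ lies in some $P_i$ and $x_k$ lies in no box, then $\partial_vf$, $\partial_{uv}f$ and $\partial_{vv}f$ vanish at $x_k$. The step is then horizontal, and $v_{k+1}=v_k$. No step is long enough to jump over an interval $P_i$. So (3.10) can first be violated only by a step from a box with $v_k\in P_{J-1}$ or $v_k\in P_{J+q}$.

The boxes of the first kind precede $R_{Jm}$, and are not visited again because $f_k$ is non-increasing. In a box of the second kind, (3.6) and (3.8) give $\|g_k\|,\|H_k\|\le K\mu_{J+q}\le\lambda/17$. Since $s_k$ does not increase the objective of (3.1),
$$\|s_k\|\le\frac{2\|g_k\|}{\lambda-\|H_k\|}\le\frac18 .$$
Thus $v_{k+1}\le(J+q+1)m-1+r^2+\frac18<\max P_{J+q}$. This proves (3.10).

*Counting iterations.* In the strip (3.10), only $\pi_{J-1},\dots,\pi_{J+q}$ can be nonzero. Consider a point of this strip with
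$$|u|\le1/\sigma_{J-1}-(J+q)m. \tag{3.11}$$
For $J-1\le i\le J+q$ we have $|\sigma_iw(u-im)|\le1$, so that
$$-F_i'(u)=-\mu_iG'(u-im)+\sigma_i\big(1+G'(u-im)\big)\ge\sigma_i .$$
In a box, (3.6) gives $-\partial_uf\ge\mu_i/2\ge\sigma_i$ instead. In all cases $\|\nabla f\|\ge\sigma_{J+q}=\mu_J^2>\lambda^2=\epsilon$.

The iterate $x_{k(\epsilon)}$ must therefore violate (3.11). Since $\sigma_{J-1}<4^{q+2}\epsilon/\rho^2$, we obtain $\|x_{k(\epsilon)}-x_0\|\ge\kappa_1/\epsilon$ for small $\epsilon$. The Cauchy–Schwarz inequality and (3.3) now give
$$\frac{\kappa_1^2}{\epsilon^2}\le k(\epsilon)\,\frac{2(\sup f-f_{\rm low})}{\eta\sqrt\epsilon},$$
which is the desired bound. $\square$

Thus *TR$\epsilon$ has exact order $\epsilon^{-3/2}$ on the function (3.5)*. In terms of its curvature tolerance, it needs at least $\kappa\lambda^{-3}$ iterations to terminate.

The proof uses only three properties of the feasible step $s_k$. It does not increase the regularized model, it is horizontal when the derivatives involving $v$ vanish, and it is exact when $H_k$ is a positive multiple of the identity. The theorem therefore also holds for truncated conjugate-gradient steps. It holds for $\lambda=2\sqrt\epsilon$ as well, since the gradients were shown to exceed $\lambda^2$. These are the choices made in [6, Section 3].

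### 3.3 Two cases where the refined bound survives

Two variables are necessary in Theorem 3.1. This does not follow from Theorem 2.1, because $\mathcal V$ can have positive measure when $n=1$, as it does for $\sin\log(1+x^2)$.

**Theorem 3.2.** *If $n=1$ and $f\in\mathcal F_2$, then $k(\epsilon)=o(\epsilon^{-3/2})$ for TR$\epsilon$.*

**Proof.** Fix $M,\tau>0$; the constants below may depend on them. Call $k\in\mathcal S$ *slow* if $f_k-f_{k+1}\le M\lambda^3$. At most $(f_0-f_{\rm low})/(M\lambda^3)$ indices of $\mathcal S$ are not slow.

For slow $k$, (3.2) and (3.4) give $|s_k|=\mathcal O(\lambda)$, $|g_k|=\mathcal O(\lambda^2)$ and $|H_k|=\mathcal O(\lambda)$. Hence $|f'|\le\kappa_M\epsilon$ on the segment $\Sigma_k$ joining $x_k$ and $x_{k+1}$. The intervals $(f_{k+1},f_k)\subset f(\Sigma_k)$ are disjoint, so any set $\mathcal A$ of slow indices satisfies
$$\sum_{k\in\mathcal A}(f_k-f_{k+1})\le\kappa_M\,\epsilon\ {\rm meas}\Big(\bigcup_{k\in\mathcal A}\Sigma_k\Big). \tag{3.12}$$
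Call a closed subinterval of $[x_0,\infty)$ of length $\Delta_{\max}$ a *window*. Let $\ell$ be the infimum of $\max_Wf$ over all windows $W$, and fix a window $W_0$ on which $f\le\ell+\tau$. We split the slow indices with $x_k\ge x_0$ into three groups.

1. If $f_k>\ell+\tau$, the run has not yet visited $W_0$, and it cannot have jumped over it. These segments lie in a fixed bounded interval, so their total decrease is $\mathcal O(\epsilon)$ by (3.12).

2. The indices with $|f_k-\ell|\le\tau$ have total decrease at most $2\tau+M\lambda^3$.

3. For those with $f_k<\ell-\tau$, let $\Sigma$ be the union of all segments $\Sigma_k$, slow or not, with $k<k(\epsilon)$ and $f_k<\ell-\tau$. It is an interval. Each window in $\Sigma$ contains a point where $f\ge\ell$. This point lies on a segment at whose ends $f<\ell-\tau$, and such a segment has length at least $\sqrt{8\tau/L_1}$. By (3.3) there are $\mathcal O(1/\lambda)$ segments this long, and each meets at most two members of a family of disjoint windows. Thus ${\rm meas}(\Sigma\cap[x_0-\Delta_{\max},\infty))=\mathcal O(1/\lambda)$, and (3.12) bounds the total decrease of this group by $\mathcal O(\lambda)$.

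The indices with $x_k<x_0$ are treated symmetrically. By (3.4),
$$\limsup_{\epsilon\to0}\lambda^3|\mathcal S|\le\frac{f_0-f_{\rm low}}{M}+\frac{4\tau}{\kappa_d}.$$
We conclude by letting $\tau\to0$ and $M\to\infty$, and using (2.1). $\square$

In any dimension, a small change to the method recovers the refined first-order bound. Run TR$\epsilon$ with tolerances $4^{-j}$, $j=0,1,\dots$, starting each stage at the first iterate that met the previous gradient tolerance. The constants in (2.1) do not depend on the starting point. If $f$ decreases by $\delta_j$ in stage $j$, this stage therefore takes $\mathcal O(8^j\delta_j+j+1)$ iterations. Since $\delta_j\to0$, the stages up to $j$ take $o(8^j)$ iterations in total, which is $o(\epsilon^{-3/2})$.

## 4 How many digits does steepest descent need?

Steepest descent does not use $\epsilon$, but the precision in which it is run may depend on it. Given $b:(0,1]\to[0,\infty)$ and a nominal starting point $\bar x$, consider
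$$x_0=\bar x+e_0,\qquad x_{k+1}=x_k-\alpha g_k+e_{k+1},\qquad\|e_k\|_\infty\le2^{-b(\epsilon)}. \tag{4.1}$$
In this section $f\in\mathcal F_1$ and $\alpha=1/L_1$. Then
$$f_k-f_{k+1}\ge\frac{\|g_k\|^2}{2L_1}-\frac{L_1}2\|e_{k+1}\|^2,$$
so the standard $\mathcal O(\epsilon^{-2})$ bound holds as soon as $b(\epsilon)\ge\log_2(2L_1\sqrt n/\epsilon)$. The refined bound requires exponentially more digits.

**Theorem 4.1.** *Consider (4.1) with $\alpha=1/L_1$.*

*(i) The bound $k(\epsilon)=o(\epsilon^{-2})$ holds for all $n$, all $f\in\mathcal F_1$, all $\bar x$ and all admissible errors if and only if*
$$\liminf_{\epsilon\to0}\ \epsilon^2b(\epsilon)>0. \tag{4.2}$$

*(ii) Let $b$ be non-increasing. There exist $f\in\mathcal F_1$, $\bar x$ and admissible errors such that $\liminf_{\epsilon\to0}\epsilon^2k(\epsilon)>0$ if and only if*
$$\sum_{j\ge0}4^{-j}\,b(2^{-j})<\infty. \tag{4.3}$$

*In both parts, the slow examples can be chosen with $n=2$, with $f$ bounded and $C^\infty$, and with $e_k=0$ for all $k\ge1$.*

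Slow convergence also occurs for errors that are not chosen to cause it.

**Theorem 4.2.** *Let $a\in(1,2)$ and $b(\epsilon)=\lceil\epsilon^{-a}\rceil$. There are a bounded $C^\infty$ function on $\mathbb R^2$ with $L_1=1$, a point $\bar x$ and $\kappa>0$ such that, with $\alpha=1$ and for all small $\epsilon$:*

- *without errors, $k(\epsilon)=\mathcal O(\epsilon^{-a})$;*
- *if the coordinates of $\bar x$ and of each new iterate are rounded down to multiples of $2^{-b(\epsilon)}$, then $k(\epsilon)\ge\kappa\epsilon^{-2}$;*
- *if the coordinates of the errors are independent and uniform on $[-2^{-b(\epsilon)},2^{-b(\epsilon)}]$, then $k(\epsilon)\ge\kappa\epsilon^{-2}$ with probability at least $1-2^{-b(\epsilon)}$.*

In both proofs, the exact run follows a ridge along which errors double at each step. Growth along an unstable direction is also used to control escape times in [7]. Here the escape time selects the terrace on which the run continues.

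### 4.1 The example

Let $N_j\ge0$ satisfy $\sum_{j\ge0}4^{-j}N_j\le1$. With $\xi$ and $\Psi$ as in Section 3.2, we now define
$$Y_0=0,\qquad Y_{j+1}=Y_j+10+2^{-j}N_j,\qquad\pi_j(v)=\xi(v-Y_j)-\xi(v-Y_{j+1}),$$
$$\phi(v)=\int_v^\infty\sum_{j\ge0}2^{-j}\pi_j(t)\,dt\ \in[0,21].$$
Choose even $C^\infty$ functions $U$ and $\chi$ with the following properties on $[0,\infty)$.

- $U'(u)=-u$ on $[0,1]$, $U'\le-1$ on $[1,3]$, $U'=0$ on $[8,\infty)$, and $-2\le U'\le0$ throughout.
- $|U''|\le1$ throughout, and $|U''|\le\frac12$ on $[2,\infty)$.
- $\chi$ is non-increasing, one on $[0,2]$ and zero on $[3,\infty)$.

Set $w(u)=\int_0^{|u|}(1-\chi)$ and
$$f(u,v)=U(u)+\theta\Big[\chi(u)\phi(v)+\sum_{j\ge0}\pi_j(v)\Psi\big(2^{-j}w(u)\big)\Big]. \tag{4.4}$$
The bracket and its derivatives have bounds independent of $\{N_j\}$. We may therefore fix $\theta\in(0,\frac14]$, *independently of $\{N_j\}$*, so that the gradient and Hessian of $f-U$ have norms at most $\frac12$. For $|u|\le2$ we have $f=U(u)+\theta\phi(v)$, whose Hessian is diagonal. Hence $\|\nabla^2f\|\le1$ everywhere. We take $L_1=\alpha=1$ and $\bar x=(0,0)$.

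As long as $|u_k|\le1$, the iteration reads
$$u_{k+1}=2u_k+e^u_{k+1},\qquad v_{k+1}=v_k+\theta\sum_j2^{-j}\pi_j(v_k)+e^v_{k+1}. \tag{4.5}$$
If the errors are at most $\theta2^{-i-2}$, the increments of $v_k$ on $[Y_i-\frac14,Y_{i+1}]$ lie between $\theta2^{-i-2}$ and $2^{-i}$. The number $n_i$ of iterations that (4.5) needs to cross $[Y_i,Y_{i+1}]$ then satisfies
$$2^i+N_i\le n_i\le45\,\theta^{-1}(2^i+N_i). \tag{4.6}$$

**Lemma 4.3.** *Let $j\ge6$ and $\|e_k\|_\infty\le\theta4^{-j}$ for all $k$. Suppose that there is a first index $k_1$ with $|u_{k_1}|>1$, and that $v_{k_1}\in[Y_j,Y_{j+1})$. Then $\|g_k\|\ge\theta2^{-j-1}$ for all $k\le k_1+4^{j-1}$.*

**Proof.** For $|u|\le1$ and $-\frac14\le v\le Y_{j+1}+4$, we have $-\partial_vf\ge\theta2^{-j-1}$, which exceeds the errors. Before iteration $k_1$, the coordinate $v_k$ thus increases in this range, and elsewhere it decreases by at most one error per step. Had it exceeded $Y_{j+1}+4$, it could not have returned below $Y_{j+1}$. This proves the claim for $k<k_1$.

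By symmetry, assume that $u_{k_1}>1$, and note that $u_{k_1}\le3$. We show by induction that
$$1<u_k\le2^{j-1}\quad\text{and}\quad Y_j-4\le v_k\le Y_{j+1}+4\qquad(k_1\le k\le k_1+4^{j-1}). \tag{4.7}$$
In this region only $\pi_{j-1}$, $\pi_j$ and $\pi_{j+1}$ can be nonzero. If $u\le3$, then $-\partial_uf\ge1$, because the bracket in (4.4) is non-increasing in $u\ge0$. If $u\ge3$, then
$$-\partial_uf=-U'(u)+\theta\sum_{i=j-1}^{j+1}2^{-i}\pi_i(v)\ge\theta2^{-j-1}.$$
So (4.7) implies the claimed bound on the gradient, and $u_k$ increases while (4.7) holds. Its increments are at most $3$ for $u_k<8$ and at most $2^{-j}$ afterwards. Therefore $u_k\le11+2^{j-2}\le2^{j-1}$.

Each iteration changes $v_k$ by at most one. After at most three iterations we have $u_k\ge3$, and at that moment $v_k\in[Y_j-3,Y_{j+1}+3]$. From then on, $\partial_vf=0$ whenever $v_k\in[Y_j-4,Y_j-1]\cup[Y_{j+1},Y_{j+1}+4]$. In these two intervals $v_k$ moves only through the errors, which add up to at most $4^{j-1}\theta4^{-j}<1$. A step starting between the intervals ends in $[Y_j-2,Y_{j+1}+1]$. This proves (4.7). $\square$

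For small $\epsilon$, let $j(\epsilon)$ be the integer $j$ such that $\theta2^{-j-2}\le\epsilon<\theta2^{-j-1}$.

### 4.2 Proof of Theorem 4.1

We start with the upper bounds. For any $f\in\mathcal F_1$, let $\bar x_k$, $\bar g_k$ and $\bar k(\epsilon)$ refer to the run without errors. Since $\bar k(2^{-j})$ is at most the number of indices with $\|\bar g_k\|>2^{-j}$,
$$\sum_{j\ge0}4^{-j}\,\bar k(2^{-j})\le\frac43\sum_{k\ge0}\|\bar g_k\|^2<\infty. \tag{4.8}$$
As $\bar k$ is monotone, this contains the bound $\bar k(\epsilon)=o(\epsilon^{-2})$ of [8]. The map $x\mapsto x-\nabla f(x)/L_1$ is $2$-Lipschitz, so $\|x_k-\bar x_k\|\le\sqrt n\,2^{k+1-b(\epsilon)}$. Consequently
$$k(\epsilon)\le\bar k(\epsilon/2)\quad\text{whenever}\quad b(\epsilon)\ge\bar k(\epsilon/2)+\log_2(4L_1\sqrt n/\epsilon). \tag{4.9}$$
Under (4.2), this condition holds for all small $\epsilon$, and $k(\epsilon)=o(\epsilon^{-2})$. If the series (4.3) diverges, then (4.8) shows that the condition holds for infinitely many $\epsilon=2^{-j}$, and $\liminf\epsilon^2k(\epsilon)=0$.

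For the converses we use (4.4). Let $\epsilon$ be small and $j=j(\epsilon)$. The run without errors stays on the line $u=0$. Let $k_1$ be the first index at which it has $v_k\ge Y_j$. By (4.6), $k_1\ge2^{j-1}+N_{j-1}$. Take $e_0=(2^{1-k_1},0)$ and no other error, so that
$$\|e_0\|_\infty\le\min\big(2^{-N_{j-1}},\,\theta4^{-j}\big).$$
Then $u_k=2^{1+k-k_1}$ for $k\le k_1$, and $v_k$ is unchanged up to that index. Lemma 4.3 applies and gives
$$k(\epsilon)>4^{j-1}\ge\frac{\theta^2}{64}\,\epsilon^{-2}.$$
The error is admissible provided that $b(\epsilon)\le N_{j(\epsilon)-1}$. It remains to choose $\{N_j\}$.

If (4.2) fails, pick $\epsilon_l\to0$ with distinct $j(\epsilon_l)\ge1$ and $\sum_l4^{1-j(\epsilon_l)}b(\epsilon_l)\le1$. Set $N_{j(\epsilon_l)-1}=b(\epsilon_l)$ and all other $N_j$ to zero. The lower bound then holds along $\{\epsilon_l\}$.

If $b$ is non-increasing and (4.3) holds, set $N_j=b(\theta2^{-j-3})$ for $j\ge j_0$ and $N_j=0$ otherwise, with $j_0$ so large that $\sum4^{-j}N_j\le1$. The lower bound then holds for all small $\epsilon$. $\square$

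### 4.3 Proof of Theorem 4.2

Use (4.4) with $N_j=5(4/\theta)^22^{aj}$ for $j\ge j_0$ and $N_j=0$ otherwise, where $j_0$ ensures that $\sum4^{-j}N_j\le1$. Translate the function so that $\bar x=(\frac13,0)$, and keep $(u,v)$ for the coordinates relative to $\bar x$. By (4.6), the exact run reaches $Y_i$ in $\mathcal O(2^{ai})$ iterations, and its gradient norm is then at most $\theta2^{-i}$. This proves the first statement.

Write $b=b(\epsilon)$, and let $k_1$ be the first index with $|u_k|>1$. Up to that index, $u_k=\sum_{l\le k}2^{k-l}e_l^u$. Hence $k_1\ge b$.

When rounding down, all errors are non-positive and $e_0^u\le-2^{-b}/3$, so $k_1\le b+2\le2b$. For random errors, $k_1>2b$ implies $|\sum_{l\le2b}2^{2b-l}e_l^u|\le1$. Given the other errors, this confines $e_0^u$ to an interval of length $2^{1-2b}$, an event of probability at most $2^{-b}$. It thus suffices to treat the case $b\le k_1\le2b$.

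Let $j_*=j(\epsilon)$. For small $\epsilon$ we have $2^{-b}\le\theta4^{-j_*}$, so (4.6) holds for all $i\le j_*$. Since $N_{j_*}\ge5\epsilon^{-a}>2b$, the run has not reached $Y_{j_*+1}$ by iteration $k_1$. Hence $v_{k_1}\in[Y_j,Y_{j+1})$ for some $j\le j_*$. The upper bound in (4.6) gives $\epsilon^{-a}\le k_1=\mathcal O(2^{aj})$, so that $2^j\ge\kappa_1/\epsilon$. Finally $\theta2^{-j-1}>\epsilon$, and Lemma 4.3 yields $k(\epsilon)>4^{j-1}\ge\frac14\kappa_1^2\epsilon^{-2}$. $\square$

## 5 Do bounded level sets help?

In the examples above, the run with tolerance $\epsilon$ travels a distance of order $1/\epsilon$. Excluding this saves the refined bound only in low dimension.

**Theorem 5.1.** *For any choice of the parameters of TR$\epsilon$, the bound $k(\epsilon)=o(\epsilon^{-3/2})$ holds for all $f\in\mathcal F_2$ with bounded level sets and all starting points if and only if $n\le3$.*

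**Theorem 5.2.** *Suppose that $\liminf_{\epsilon\to0}\epsilon^2b(\epsilon)=0$. Consider functions $f\in\mathcal F_1$ with bounded level sets, and families of runs (4.1) with any fixed $\alpha>0$ that satisfy $f_k-f_{k+1}\ge\kappa_d\|g_k\|^2$ for $k<k(\epsilon)$. The bound $k(\epsilon)=o(\epsilon^{-2})$ holds for all of them if and only if $n\le2$.*

The "if" parts follow from Theorem 2.1. For the converses it is enough to take $n=p+2$, with $p=2$ and $p=1$ respectively. Further variables can be started at zero and their squares added to $f$.

### 5.1 Interpolation near an arc of critical points

Following the idea of Whitney [14], we make $f$ vary along an arc of critical points. We use a result of Assouad [1, Section 4], which also follows from [10]: for $p\in\{1,2\}$ there is a curve $\Gamma:[0,1]\to\mathbb R^{p+2}$ such that
$$|t-t'|\le\|\Gamma(t)-\Gamma(t')\|^{p+1}\le\kappa_\Gamma|t-t'|. \tag{5.1}$$

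There is room beside this curve at every scale. Let $h\in(0,1]$ and $c\in(0,1)$. By (5.1), the part of the curve within $2h$ of $\Gamma(t)$ is covered by $\mathcal O(c^{-p-1})$ sets of diameter $ch$. Its $ch$-neighbourhood thus has volume $\mathcal O(c\,h^{p+2})$, and cannot cover a ball of radius $h$ if $c$ is small. We fix such a $c$. For all $t$ and $h$, there is then a point $y(t,h)$ with
$$\|y(t,h)-\Gamma(t)\|\le h,\qquad{\rm dist}\big(y(t,h),\Gamma([0,1])\big)\ge ch. \tag{5.2}$$

Consider positive scales with $h_0\le1$ and $h_{i+1}\le ch_i/8$. A *site of level $i$* consists of a parameter $t\in[0,1]$, a closed ball $D$ (possibly a single point) and a polynomial $Q$ of degree at most two. We require that all points of $D$ lie within $ch_i/2$ of $y(t,h_i)$, and that
$$\|\nabla^rQ(x)\|\le\kappa_Q\,h_i^{p+1-r}\qquad(x\in D,\ r=0,1,2), \tag{5.3}$$
with the same $\kappa_Q$ for all sites.

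**Lemma 5.3.** *Suppose that each level $i$ has finitely many sites, at mutual distances at least $ch_i/16$. For any $C>0$, there is $f\in\mathcal F_p$ with bounded level sets whose derivatives of orders $0,\dots,p$ agree on each site with those of $Q-Ct$.*

**Proof.** Regard each point $\Gamma(t)$ as a further site with parameter $t$, scale zero and $Q=0$. The distance from the curve to a point of level $i$ lies in $[ch_i/2,2h_i]$. So the union $E$ of all sites is compact, and the sites of level $i$ are at distance at least $ch_i/4$ from those of later levels and from the curve.

For $x\in E$, let $P_x$ be the Taylor polynomial of degree $p$ of $Q-Ct$ at $x$. If $x$ and $x'$ belong to different sites, with scales $h,h'$ and parameters $t,t'$, then $\max(h,h')\le16\|x-x'\|/c$. By (5.1),
$$|t-t'|\le(\|x-x'\|+2h+2h')^{p+1}=\mathcal O(\|x-x'\|^{p+1}).$$
Together with (5.3), this gives
$$\|\nabla^r(P_x-P_{x'})(x')\|\le\kappa\|x-x'\|^{p+1-r}\qquad(r=0,\dots,p). \tag{5.4}$$
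Within one site, (5.4) is trivial for $p=2$ and follows from the bound on $\nabla^2Q$ for $p=1$.

Whitney's extension theorem [12, Ch. VI, Th. 4] states that bounded data satisfying (5.4) on a closed set extend to a function whose derivatives of orders $0,\dots,p$ are bounded and whose $p$-th derivative is Lipschitz. We add to this extension a smooth function that vanishes near $E$ and equals $\|x\|^2$ outside a large ball. $\square$

Set $\tau_i=(4h_i)^{p+1}$. A point of a site of level at least $i$ lies within $\frac32h_i$ of its point $\Gamma(t)$. For two such points $x,x'$ with parameters $t,t'$, (5.1) gives
$$\|x-x'\|\ge h_i\ \text{ if }|t-t'|\ge\tau_i,\qquad\|x-x'\|=\mathcal O(h_i)\ \text{ if }|t-t'|\le\tau_i. \tag{5.5}$$
The separation assumption of the lemma thus needs checking only for sites with the same level and parameter.

### 5.2 The example for Theorem 5.1

Let $p=2$ and define
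$$h_i=h_0(c/8)^i,\qquad\lambda_i=ch_i/4,\qquad z_i=y(0,h_i),\qquad\mu_i=\|z_i-z_{i+1}\|\in[ch_i/2,2h_i].$$
The first site of level $i$ is the ball $D_i$ of centre $z_i$ and radius $ch_i/16$, with parameter zero and
$$Q(x)=Ch_i^3+\tfrac12\mu_i\|x-z_{i+1}\|^2 .$$

Fix $i\ge1$, and consider regularized Newton steps for these quadratics, with $\lambda=\lambda_i$ and $x_0=z_0$. If $k<i$ and $x_k\in D_k$, then $\|x_k-z_{k+1}\|\in[\frac78\mu_k,\frac98\mu_k]$ and $\lambda_i\le\mu_k/2$. Formula (3.9) therefore gives
$$\lambda_i/2\le\|x_{k+1}-z_{k+1}\|\le2\lambda_i .$$
For $k+1<i$ this places $x_{k+1}$ in $D_{k+1}$. The point $y_{i,0}=x_i$, however, is at a distance between $ch_i/8$ and $ch_i/2$ from $z_i$. It misses $D_i$ by at least $ch_i/16$, so we may give it data of its own.

Let $y_{i,l}=y(l\tau_i,h_i)$ for $1\le l\le M_i=\lfloor1/\tau_i\rfloor$. Each $y_{i,l}$, $l\ge0$, is a one-point site of level $i$, with parameter $l\tau_i$ and
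$$Q(x)=-\lambda_i(y_{i,l+1}-y_{i,l})^T(x-y_{i,l})\quad(l<M_i),\qquad Q=0\quad(l=M_i).$$
All sites satisfy (5.3), so Lemma 5.3 provides $f$. For $l<M_i$, the regularized Newton step with $\lambda=\lambda_i$ leads from $y_{i,l}$ to $y_{i,l+1}$.

It remains to check that TR$\epsilon$ takes these steps when $\epsilon=\epsilon_i=\lambda_i^2$. A step from a site of level $j$ has length $\mathcal O(h_j)$ and predicted decrease $\mathcal O(h_j^3)$, with constants independent of $C$ and $h_0$. For $C\ge1$, the achieved decrease from $D_j$ is at least $Ch_j^3-(C+6)h_{j+1}^3\ge\frac12Ch_j^3$. From a one-point site it is $C\tau_j=64Ch_j^3$.

Choose $h_0$ so small that $\tau_0\le1$ and all steps are shorter than $\Delta_0$. Choose $C$ so large that each achieved decrease exceeds the predicted one. Every step then solves (3.1) and is accepted.

The gradient norm is at least $\frac78\mu_k^2>\epsilon_i$ in $D_k$ for $k<i$. By (5.5), it is at least $\lambda_ih_i>\epsilon_i$ at $y_{i,l}$ for $l<M_i$. Hence
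$$k(\epsilon_i)=i+M_i\ge\kappa\,\epsilon_i^{-3/2}.\qquad\square$$

The example also applies to the linesearch Newton-CG method of [11, Algorithm 3], whose analysis assumes a compact level set. With curvature tolerance $\sqrt\epsilon$, that method regularizes by $2\sqrt\epsilon$, so we take $\epsilon=\lambda_i^2/4$. Every Hessian it meets is a non-negative multiple of the identity, and one conjugate-gradient iteration gives the exact step. For large $C$, the unit stepsize passes its cubic decrease test. *That method is therefore not $o(\epsilon^{-3/2})$ either.*

### 5.3 The example for Theorem 5.2

Let $p=1$ and $\alpha=1$. By the assumption on $b$, there are tolerances $\epsilon_i$ such that, with $h_i=2\epsilon_i$ and $b_i=\lceil b(\epsilon_i)\rceil$,
$$h_{i+1}\le ch_i/8\qquad\text{and}\qquad\sum_{i\ge0}(b_i+1)\tau_i\le\tfrac12 .$$
Set $t_0=0$ and $t_{i+1}=t_i+(b_i+1)\tau_i$. For $0\le l\le M_i=\lfloor(1-t_i)/\tau_i\rfloor$, let $y_{i,l}=y(t_i+l\tau_i,h_i)$, with level $i$ and parameter $t_i+l\tau_i$. Enumerate the points
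$$y_{0,0},\dots,y_{0,b_0},\ y_{1,0},\dots,y_{1,b_1},\ \dots$$
as $z_0,z_1,\dots$, and let $k_i\ge b_i$ be the index of $y_{i,b_i}$. Fix a unit vector $e$. Level $i$ has two kinds of sites.

- Around each $z_k$ of level $i$ we take the ball of radius $ch_i/8$, with $Q(x)=-(z_{k+1}-z_k)^T(x-z_k)-\frac12\|x-z_k\|^2$. A gradient step maps a point $z_k+d$ of this ball to $z_{k+1}+2d$.
- The points $y_{i,b_i}+\frac14ch_ie,\ y_{i,b_i+1},\dots,y_{i,M_i}$ are one-point sites, the first having the parameter of $y_{i,b_i}$. At a point $y$ with successor $y^+$ in this list we take $Q(x)=-(y^+-y)^T(x-y)$. At the last point we take $Q=0$.

Lemma 5.3 again provides $f$. From $\bar x=z_0$, the run without errors visits all the $z_k$. We use this run for the tolerances outside $\{\epsilon_i\}$.

For $\epsilon=\epsilon_i$, take the admissible error $e_0=2^{-k_i-2}ch_ie$ and no other. The run stays in the balls for $k<k_i$, arrives at $y_{i,b_i}+\frac14ch_ie$, and then follows the one-point sites of level $i$ to the end.

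In all these runs, a step from level $j$ increases the parameter by $\tau_j$ and ends at level $j$ or $j+1$. By (5.5), its length $\|g_k\|$ is at least $h_j$ and is $\mathcal O(h_j)$. The decrease is at least $C\tau_j-\mathcal O(h_j^2)$, which exceeds $\|g_k\|^2$ when $C$ is large. The run for $\epsilon_i$ visits only levels $j\le i$, where $h_j>\epsilon_i$. Thus
$$k(\epsilon_i)\ge M_i\ge\kappa\,\epsilon_i^{-2}.\qquad\square$$

As in the example of [8, Section 4], the stepsize here is one that an Armijo linesearch accepts at its first trial. It need not be as small as $1/L_1$.

The condition on $b$ in Theorem 5.2 cannot be weakened. If (4.2) holds and the exact run satisfies the decrease condition, the argument for (4.9), with Lipschitz constant $1+\alpha L_1$, gives $k(\epsilon)=o(\epsilon^{-2})$ in every dimension.

## 6 Conclusion

Fixing the objective function is not enough to improve a standard complexity bound. The bound can be attained on one function when the tolerance enters through a regularization parameter, or merely through the working precision. We have determined the dimensions in which this happens for TR$\epsilon$, and the precision at which it happens for steepest descent. The conclusion of [8, Th. 2.1], which concerns a single sequence, is not affected. What fails is its application to TR$\epsilon$, and decreasing the tolerance in stages repairs the first-order bound.

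Some cases remain open. Our examples with bounded level sets are slow only along a sequence of tolerances, and the one for steepest descent does not use the stepsize $1/L_1$. Theorem 4.2 covers rounding down and random errors, but not rounding to nearest. Any other algorithm that uses $\epsilon$ outside its termination test also needs a separate argument before a refined bound can be claimed for it.

## References

[1] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111:429–448, 1983.

[2] S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the American Mathematical Society*, 117(1):279–283, 1993.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization. *SIAM Journal on Optimization*, 20(6):2833–2852, 2010.

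[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization*. SIAM, Philadelphia, 2022.

[6] F. E. Curtis, D. P. Robinson, C. W. Royer, and S. J. Wright. Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization. *SIAM Journal on Optimization*, 31(1):518–544, 2021. Numbering as in arXiv:1912.04365.

[7] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *Advances in Neural Information Processing Systems*, 30, 2017.

[8] S. Gratton, C.-K. Sim, and Ph. L. Toint. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $\mathcal O(\epsilon^{-2})$. arXiv:2408.09124, 2024.

[9] W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

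[10] M. Romney and V. Vellis. Bi-Lipschitz embedding of the generalized Grushin plane into Euclidean spaces. *Mathematical Research Letters*, 24(4):1177–1203, 2017.

[11] C. W. Royer, M. O'Neill, and S. J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Mathematical Programming*, 180:451–488, 2020.

[12] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[13] Ph. L. Toint. Examples of slow convergence for adaptive regularization optimization methods are not isolated. arXiv:2409.16047, 2024.

[14] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1(4):514–517, 1935.

[15] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.

[16] H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
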